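# Coresets for Near-Convex Functions without Ellipsoids

Claude

*Autonomous unpublished manuscript*

**Abstract.** A coreset replaces $n$ input points by a few weighted ones while nearly preserving the loss of every query. Tukan, Maalouf and Feldman constructed coresets for near-convex losses, which behave like the $z$th power of a convex homogeneous function plus an almost uniform term. Their proof rests on John's theorem, the ellipsoid method, and an extra hypothesis on the resulting factorization.

We replace all three by one loop, which swaps a row of a $d\times d$ matrix for a subgradient and thereby doubles its determinant. The proof takes about a page and quotes only the standard sensitivity sampling theorem. It applies to every near-convex loss and saves a factor $d^2$ in time. We recover the original size bound in all cases, and the original time bound whenever the constants in the extra hypothesis are independent of the factorization. With no restriction on these constants, we show that the original time bound is false in the oracle model.

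## 1 Introduction

Many learning tasks come with a set $P\subseteq\mathbb R^d$ of $n$ points and a loss $f:P\times\mathbb R^d\to[0,\infty)$. They ask for a query $x$ with small total loss
$$F(x)=\sum_{p\in P}f(p,x).$$

**Coresets.** When $n$ is large, it helps to work with a small weighted subset of $P$ whose loss is within a factor $1\pm\varepsilon$ of $F(x)$ for all $x$. Any solver can then be run on this subset.

**Sensitivity sampling.** The *sensitivity* of $p$ is the supremum of $f(p,x)/F(x)$ over the queries with $F(x)>0$. Sampling in proportion to upper bounds on the sensitivities gives a coreset whose size is governed by the sum of these bounds [5, 8, 13]. The difficulty is to find bounds with a small sum, and to find them quickly.

**One bound for many losses.** Tukan, Maalouf and Feldman [17] did this for a whole family of losses, by means of the Löwner ellipsoid of a level set. We give an elementary route to their result.

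### 1.1 Problem Statement

**Definition 1** (Near-convex functions [17]). The loss $f$ is *near-convex* if there are $g,h:P\times\mathbb R^d\to[0,\infty)$ and $z,c_1,c_2,r,R>0$ such that, for all $p\in P$ and $x\in\mathbb R^d$:

- (i) $c_1\big(g(p,x)^z+h(p,x)^z\big)\le f(p,x)\le c_2\big(g(p,x)^z+h(p,x)^z\big)$;
- (ii) $g(p,\cdot)$ is convex, and $g(p,bx)=b\,g(p,x)$ for $b>0$;
- (iii) $h(p,x)^z\le\frac2n\sum_{q\in P}h(q,x)^z$;
- (iv) $\mathcal X_g=\{x:\sum_{q}g(q,x)^{\max\{1,z\}}\le1\}$ is symmetric about the origin and lies between the centered Euclidean balls of radii $r$ and $R$.

Throughout, we write
$$\beta=\max\{1,z\},\qquad \nu=\max\{1,n^{1-z}\},\qquad N(x)=\Big(\sum_{p\in P}g(p,x)^\beta\Big)^{1/\beta}.$$

The main theorem of [17], Theorem 6 there, has two more ingredients. The first is an *$f$-SVD*. This is an invertible matrix $M=DV^T$, with $D$ diagonal and $V$ orthogonal, such that for some $\alpha\in\Theta(\sqrt d)$ and all $x$,
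$$c_1\Big(\|Mx\|_2^z+\sum_p h(p,x)^z\Big)\le F(x),\qquad N(x)\le\alpha\|Mx\|_2. \tag{1}$$
The second is the hypothesis that a number $c>0$ and unit vectors $v_1,\dots,v_d$ satisfy
$$g(p,M^{-1}y)^z\le c\sum_{j=1}^d g(p,M^{-1}v_j)^z\quad\text{for all }p\in P\text{ and all unit }y. \tag{2}$$
With
$$t=\frac{c_2}{c_1}\big(2+c\,\nu\,\alpha^z d\big), \tag{3}$$
the theorem makes two claims.

- **Size claim.** Sampling $O\big(\frac{t}{\varepsilon^2}(d'\log t+\log\frac1\delta)\big)$ points gives an $\varepsilon$-coreset with probability at least $1-\delta$.
- **Time claim.** This coreset is constructed in time $O(Td^4\log(R/r))$.

Here $d'$ is a VC dimension and $T$ is the cost of one gradient computation; see Section 4.

## 2 Related Work

**Ellipsoidal rounding.** Clarkson [6] and Dasgupta et al. [7] obtained sampling probabilities for $\ell_z$-regression from the Löwner ellipsoid. The $f$-SVD extends their approach. In [17], its existence comes from John's theorem [12], and its computation is delegated to the ellipsoid method [15]. We know of no other proof for the whole near-convex family.

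**Auerbach bases and barycentric spanners.** Auerbach's classical argument finds a good basis of a normed space by maximizing a determinant. Schechtman [16] used such bases to sample subspaces of $L_z$, and [7] notes that they are well-conditioned. Awerbuch and Kleinberg [1] compute approximate versions by determinant-doubling swaps, given a linear optimization oracle; see [4] for later local search methods. Our loop is their swap, applied to the polar body of $\mathcal X_g$.

**Lewis weights and sums of norms.** For $f(p,x)=|p^Tx|^z$, Lewis weights bound the total sensitivity by $d^{\max\{1,z/2\}}$; see [18]. Jambulapati et al. [11] sparsify exact sums of seminorms to near-linear size, using chaining and concentration for log-concave measures. These results are sharper for the losses they treat, but use heavier tools.

**Oracle lower bounds.** With oracle access, the ellipsoid method rounds a symmetric body to within a factor of order $d$ [10], rather than John's $\sqrt d$. This gap is known to be essentially unavoidable. See [3] for deterministic algorithms, and [9], which also credits Soto, for randomized ones. Proposition 8(i) is a form of this fact, proved by the usual hidden-direction argument.

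## 3 Our contribution

We provide:

- (i) A short proof that every near-convex loss has sensitivity bounds of total at most
$$t_0=\frac{c_2}{c_1}\big(2+\nu(4d)^z\big),$$
computable in time $O(Td^2\log(R/r))$. Neither (1) nor (2) is assumed; see Theorem 6.
- (ii) The theorem of [17] in its own parameters. The size claim follows for every $c$. Both claims follow when $c\ge d^{z/2-1}$, which is automatic if $c$ and the $v_j$ are valid regardless of $M$; see Corollary 7.
- (iii) A counterexample to the time claim with unrestricted $c$. That is the only part of the original statement that we do not prove. For $z\ge1$, the threshold $d^{z/2-1}$ is optimal in the oracle model up to logarithmic factors; see Proposition 8.

### 3.1 Novelty

**Only $d$ vectors are tested.** An $f$-SVD compares $N$ with a Euclidean norm from both sides and in every direction. Sensitivity bounds need less: a basis whose vectors are short in the norm $N$, and whose coordinate functionals are bounded by $N$. The second property is free if the functionals are subgradients of $N$. The first is checked with $d$ evaluations.

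**A failed test supplies the repair.** If a basis vector $b_j$ has $N(b_j)>2$, we take a subgradient at $b_j$ as the new $j$th functional. The determinant of the functionals is multiplied by exactly $N(b_j)$, and it is bounded above. This observation proves both that the basis exists and that it is found quickly. No optimization subroutine is needed, because a subgradient of $N$ already maximizes a linear function over the polar body.

**No extra hypothesis.** Once the coordinates of $x$ are bounded, the triangle inequality bounds $g(p,x)$. This takes the place of (2). Our handling of $h$, and the use of Hölder's inequality for $z<1$, follow [17].

## 4 Preliminaries

**Notations.** Vectors are columns, and $[d]=\{1,\dots,d\}$. Samples are multisets. We read $\log(R/r)$ as at least $1$.

**Basic facts.** By Property (ii), each $g(p,\cdot)$ is subadditive and vanishes at $0$. By Minkowski's inequality and Property (iv), $N$ is therefore a norm with unit ball $\mathcal X_g$, and
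$$\|x\|_2/R\le N(x)\le\|x\|_2/r. \tag{4}$$

Let $a$ be a subgradient at $b$ of a convex, positively homogeneous function $\phi$. Taking $x=0$ and $x=2b$ in $\phi(x)\ge\phi(b)+a^T(x-b)$ shows that
$$a^Tb=\phi(b),\qquad\text{and hence}\qquad a^Tx\le\phi(x)\ \text{ for all }x. \tag{5}$$

Finally, every $y\in[0,\infty)^n$ satisfies
$$\|y\|_\beta^z\le\sum_i y_i^z\le\nu\|y\|_\beta^z. \tag{6}$$
For $z\ge1$ these are equalities. For $z<1$ they are the subadditivity of $s\mapsto s^z$ and Hölder's inequality.

**Model of computation.** Real arithmetic has unit cost, and $z,c_1,c_2,R$ are given. An *oracle call* at $x$ returns all the values $g(p,x)$ and a subgradient of $N$, in time $T=T(n,d)\ge n+d$. For $x\ne0$, such a subgradient is a rescaled subgradient of $\sum_p g(p,x)^\beta$. The statement in [17] speaks of gradients of $f$, but Definition 1 does not even make $f$ continuous. Their algorithm and proof use values and gradients of $g$, as we do.

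**Definition 2** ($\varepsilon$-coreset). A subset $S$ of $P$ with positive weights $v$ is an *$\varepsilon$-coreset* if, for all $x\in\mathbb R^d$,
$$\Big|\sum_{q\in S}v(q)f(q,x)-F(x)\Big|\le\varepsilon F(x).$$

Let $d'\ge1$ bound the VC dimension of the family of sets $\{p: w(p)f(p,x)\le\rho\}$, where $x\in\mathbb R^d$ and $\rho\in\mathbb R$, for each fixed positive weight function $w$. Weights must be allowed, here and in [17], because the following theorem rescales the losses by $1/s$. It is the general sampling theorem that [17] also quotes, and it says nothing about how to bound sensitivities.

**Theorem 3** (Sensitivity sampling [5]; see also [14, Theorem 9]). *There is an absolute constant $C$ with the following property. Let $s(p)>0$ bound the sensitivity of each $p\in P$ from above, let $\tau=\sum_p s(p)\ge2$, and let $\varepsilon,\delta\in(0,1)$. Draw*
$$m\ge \frac{C\tau}{\varepsilon^2}\Big(d'\log\tau+\log\frac1\delta\Big)$$
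*points independently, choosing $p$ with probability $s(p)/\tau$ and giving it weight $\tau/(m\,s(p))$. The result is an $\varepsilon$-coreset with probability at least $1-\delta$.*

## 5 Coreset for near-convex loss functions

In this section $f$ is any near-convex loss. The complete proofs are in Appendix A.

### 5.1 Bounding the sensitivity

The following loop takes the place of the $f$-SVD. It maintains a matrix $A$, and $b_1,\dots,b_d$ always denote the columns of $A^{-1}$.

> **Exchange loop.** Start with $A=I_d/R$. While $N(b_j)>2$ for some $j\in[d]$, replace the $j$th row of $A$ by a subgradient of $N$ at $b_j$.

**Lemma 4.** *The loop stops after at most $d\log_2(R/r)$ exchanges. At that point $N(b_j)\le2$ for all $j$, and every $x\in\mathbb R^d$ can be written as $\sum_j\lambda_jb_j$ with $|\lambda_j|\le N(x)$.*

The sensitivity bounds are read off from the values of $g$ at the $2d$ vectors $\pm b_j$.

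**Lemma 5.** *Let $u(p)=\sum_{j=1}^d\big(g(p,b_j)+g(p,-b_j)\big)$ for the basis of Lemma 4. The sensitivity of each $p\in P$ is at most*
$$s(p)=\frac{c_2}{c_1}\Big(\frac2n+u(p)^z\Big),$$
*and $\sum_p s(p)\le t_0=\frac{c_2}{c_1}\big(2+\nu(4d)^z\big)$.*

### 5.2 The coreset construction

Algorithm 1 finds the basis in Line 2, evaluates the bounds in Line 3, and samples in Lines 4–5.

> **Algorithm 1:** $\mathrm{Coreset}(P,f,m)$
>
> **Input:** A set $P$ of $n$ points, a near-convex loss $f$, and a sample size $m$.
> **Output:** A weighted subset $(S,v)$.
>
> 1. If $m\ge n$, return $P$ with unit weights.
> 2. Run the exchange loop to obtain $b_1,\dots,b_d$.
> 3. Compute $s(p)$ as in Lemma 5 for all $p\in P$, and let $\tau=\sum_p s(p)$.
> 4. Let $S$ consist of $m$ independent draws from the distribution $s/\tau$.
> 5. Return $S$ with the weights $v(q)=\tau/(m\,s(q))$.

**Theorem 6.** *Let $\varepsilon,\delta\in(0,1)$ and $m=\big\lceil\frac{Ct_0}{\varepsilon^2}(d'\log t_0+\log\frac1\delta)\big\rceil$. Then:*

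- *(i) $\mathrm{Coreset}(P,f,m)$ returns an $\varepsilon$-coreset of size at most $m$ with probability at least $1-\delta$.*
- *(ii) It runs in time $O(Td^2\log(R/r))$.*

## 6 Applications

We now derive the theorem of [17] and describe its limits. In this section, implied constants may depend on $z$. Table 1 compares the two constructions.

**Table 1: Results.** In both rows, the total sensitivity bound is $\frac{c_2}{c_1}(2+\nu X)$.

| Construction | Tools besides Theorem 3 | Assumes (2) | $X$ | Time |
|---|---|---|---|---|
| [17], as stated | John's theorem, ellipsoid method | yes | $\Theta(c\,d^{z/2+1})$ | $O(Td^4\log\frac Rr)$ |
| Theorem 6 | Hadamard's inequality | no | $(4d)^z$ | $O(Td^2\log\frac Rr)$ |

**Corollary 7** (The theorem of [17]). *Let $M,\alpha,c$ and $v_1,\dots,v_d$ satisfy (1) and (2), and let $t$ be given by (3).*

- *(i) The size claim holds, with the sampling probabilities used in [17]. If $M$, $c$ and the $v_j$ are supplied, the construction takes time $O(Td^2)$.*
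- *(ii) If $c\ge d^{z/2-1}$, then $t_0=O(t)$. Hence Algorithm 1 meets both the size claim and the time claim, without knowing $M$, $c$ or the $v_j$.*
- *(iii) If $c$ and the $v_j$ satisfy (2) for every invertible matrix $M$, then $c\ge d^{z/2-1}$.*

For $z\le2$, part (ii) covers every $c\ge1$. Part (iii) describes how the constants are obtained in the applications of [17]. There $g(p,\cdot)$ is the absolute value of a linear form, the $v_j$ are the coordinate vectors, and (2) comes from comparing the $\ell_2$ and $\ell_z$ norms. For $z=2$, those applications use the ordinary SVD with $\alpha=1$. Part (i) covers this too, since its proof does not use the size of $\alpha$.

The remaining case is a smaller $c$, tuned to a factorization that the algorithm has yet to find. Here the time claim fails. Call a randomized algorithm *efficient* if it learns about the loss through at most $d^k$ queries, for a constant $k$, and succeeds with probability at least $2/3$ on each input. We allow a query at $x$ to return the values and (sub)gradients of all the functions $f(p,\cdot)$ and $g(p,\cdot)$.

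**Proposition 8** (Oracle lower bounds).

- *(i) For any fixed $z>0$, no efficient algorithm computes an $f$-SVD with $\alpha=o(d/\log d)$.*
- *(ii) Fix $z\ge1$ and $k$. For large $d$ there is a family of inputs on which no efficient algorithm finds a $0.1$-coreset of size at most $n/2$. These inputs have*
$$n=\Theta\big((d/\log d)^z\big),\quad c_1=c_2=1,\quad d'\le2,\quad R/r\le d,\quad T=O(nd).$$
*The $f$-SVD given by their Löwner ellipsoid has $\alpha=\sqrt d$ and satisfies (2) for every $c\ge2^{z/2}/d$, with vectors $v_j$ common to the family.*

On this family, the two claims together promise a coreset of size $O(c\,d^{z/2+1}\log d)$ in time $O(d^{z+6})$. This is impossible whenever $2^{z/2}/d\le c\le d^{z/2-1}/\log^{z+2}d$, for example when $c=1$ and $z>2$.

The obstacle is computational. The following side result, which is not used above, gives a smaller total with no factorization and no extra hypothesis.

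**Proposition 9** (Existential bound). *For $z\ge1$, the sensitivities of a near-convex loss sum to at most $\frac{c_2}{c_1}\big(2+2d^{\max\{1,z/2\}}\big)$.*

## 7 Conclusions and open problems

Coresets for near-convex losses follow from a determinant-doubling loop and the triangle inequality. For $z\ge1$, the exponent in our bound $(4d)^z$ is the best that an efficient oracle algorithm can achieve. We have not closed the logarithmic gap between Theorem 6 and Proposition 8. For $z<1$ and $c<d^{z/2-1}$, we have ruled out computing the $f$-SVD, but not reaching the size (3) by some other method.

## A Proofs for the Main Theorem

### A.1 Proof of Lemma 4

Every row $a_j^T$ that $A$ ever has satisfies
$$|a_j^Tx|\le N(x)\quad\text{for all }x. \tag{7}$$
This holds for the initial rows by (4), and for the later ones by (5) and the symmetry of $N$. Taking $x=a_j$ and using (4) gives $\|a_j\|_2\le1/r$. By Hadamard's inequality, $|\det A|\le r^{-d}$ at all times.

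Suppose that $A'$ arises from $A$ by putting a subgradient $a$ at $b_j$ into row $j$. Then $A'A^{-1}$ agrees with the identity outside row $j$, so
$$\frac{\det A'}{\det A}=a^Tb_j=N(b_j)>2,$$
where the second equality is (5). In particular, the matrix stays invertible. Its determinant starts at $R^{-d}$, so there are at most $d\log_2(R/r)$ exchanges.

When the loop stops, $N(b_j)\le2$ for all $j$. Moreover $x=A^{-1}Ax=\sum_j(a_j^Tx)\,b_j$, and (7) bounds the coefficients. ∎

### A.2 Proof of Lemma 5

Properties (iii) and (i) of Definition 1 give $c_1h(p,x)^z\le\frac2nF(x)$. By the upper bound in Property (i), for any number $\kappa$,
$$c_1g(p,x)^z\le\kappa F(x)\ \text{ for all }x\quad\Longrightarrow\quad\text{the sensitivity of }p\text{ is at most }\frac{c_2}{c_1}\Big(\frac2n+\kappa\Big). \tag{8}$$

Write $x=\sum_j\lambda_jb_j$ as in Lemma 4. Then
$$g(p,x)\le\sum_j g(p,\lambda_jb_j)\le N(x)\,u(p),$$
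where the first inequality is subadditivity, and the second uses homogeneity and $|\lambda_j|\le N(x)$. By (6) and Property (i),
$$c_1N(x)^z\le c_1\sum_q g(q,x)^z\le F(x).$$
Hence (8) applies with $\kappa=u(p)^z$.

For the total, Minkowski's inequality gives
$$\|u\|_\beta\le\sum_j\big(N(b_j)+N(-b_j)\big)\le4d.$$
By (6), $\sum_p u(p)^z\le\nu(4d)^z$. ∎

### A.3 Proof of Theorem 6

Both parts are trivial if $m\ge n$, so let $m<n$.

**Proof of (i).** Lemma 5 and $c_1\le c_2$ give $2\le\tau\le t_0$. Apply Theorem 3.

**Proof of (ii).** A round of the loop makes at most $d$ oracle calls. It then updates $A^{-1}$ in $O(d^2)\subseteq O(Td)$ operations: first $b_j\leftarrow b_j/N(b_j)$, and then $b_i\leftarrow b_i-(a^Tb_i)\,b_j$ for $i\ne j$. By Lemma 4 there are $O(d\log(R/r))$ rounds. Line 3 makes $2d$ further calls. Sampling takes time $O(n+m)\subseteq O(T)$ by the alias method. ∎

## B Proof of Corollary 7

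**Proof of (i).** This only unpacks the hypotheses, as in [17]. Let $\kappa_p=c\sum_j g(p,M^{-1}v_j)^z$. For $x\ne0$ and $y=Mx/\|Mx\|_2$,
$$c_1g(p,x)^z=c_1\|Mx\|_2^z\;g(p,M^{-1}y)^z\le\kappa_pF(x),$$
by (1) and (2). The case $x=0$ is trivial. By (6) and (1),
$$\sum_p\kappa_p\le c\,\nu\sum_jN(M^{-1}v_j)^z\le c\,\nu\,\alpha^zd.$$
By (8), the scores $\frac{c_2}{c_1}(\frac2n+\kappa_p)$ of [17] therefore bound the sensitivities and sum to at most $t$. Theorem 3 gives the size claim. Computing these scores takes $O(d^3)\subseteq O(Td^2)$ operations and $d$ oracle calls, and the sampling is as in A.3.

**Proof of (ii).** If $c\ge d^{z/2-1}$, then $(4d)^z\le c\,(4\sqrt d)^z\,d$. Thus $t_0\le t$ when $\alpha\ge4\sqrt d$, and $t_0=O(t)$ for any $\alpha\in\Theta(\sqrt d)$. Apply Theorem 6.

**Proof of (iii).** We first find a unit vector $w$ with $|w^Tv_j|\le d^{-1/2}$ for all $j$. If the $v_j$ are linearly dependent, take $w$ orthogonal to them. Otherwise, their dual basis vectors $v_j^*$ have length at least $1$. Choose signs one at a time so that $\|\sum_j\pm v_j^*\|_2^2\ge d$, and normalize this sum.

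Pick $p$ and $x$ with $g(p,x)>0$ and $g(p,x)\ge g(p,-x)$. By continuity, (2) remains true with the matrix $xw^T$ in place of $M^{-1}$. For $y=w$ it gives
$$g(p,x)^z\le c\sum_j g\big(p,(w^Tv_j)x\big)^z\le c\,d^{1-z/2}g(p,x)^z.\qquad∎$$

## C Proofs for the complementary results

### C.1 Proof of Proposition 8

Let $L^2=d/(2\ln(20d^k))$, with $d$ large enough that $L\ge2$. For a uniformly random unit vector $\theta$, define the norms
$$\phi_+(x)=\max\{\|x\|_2,\ L|\theta^Tx|\},\qquad \phi_-(x)=\max\{a^Tx:\ \|a\|_2\le1,\ |a^T\theta|\le1/L\}.$$
They satisfy $\phi_+(\theta)=L$ and $\phi_-(\theta)=1/L$. Both lie between $\|x\|_2/L$ and $L\|x\|_2$, and both equal $\|x\|_2$ on the open cone $|\theta^Tx|<\|x\|_2/L$.

In all inputs below, each $g(p,\cdot)$ is $\phi_+$ or $\phi_-$, while $h=0$ and $f=g^z$. We may thus take $c_1=c_2=1$, $R=Ln^{-1/\beta}$, $r=n^{-1/\beta}/L$ and $T=O(nd)$.

**The direction stays hidden.** Consider the *reference run* of the algorithm, in which all queries are answered as if $g(p,x)=\|x\|_2$. This run does not depend on $\theta$. A query at $0$ is always answered with zeros. A fixed $x\ne0$ falls outside the cone with probability at most $2e^{-d/(2L^2)}=0.1\,d^{-k}$, by the standard bound on spherical caps [2, Lemma 2.2]. So with probability at least $0.9$, all nonzero queries of the reference run lie in the cone. In that event the actual run, with the same random bits, coincides with the reference run.

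**Proof of (i).** Take $n=2$. Consider one input that uses $\phi_+$ for both points and one that uses $\phi_-$ for both. With probability at least $0.9-\frac13-\frac13>0$, the algorithm returns the same $M$ on both inputs and is correct on both. Then (1) at $x=\theta$ gives $L\le\alpha\|M\theta\|_2$ and $\|M\theta\|_2\le2^{1/z}/L$. Hence $\alpha\ge2^{-1/z}L^2=\Omega(d/\log d)$.

**Proof of (ii).** Let $n=\lfloor L^{2z}\rfloor$. Assign $\phi_+$ to a uniformly random point $p^*$, chosen independently of $\theta$, and $\phi_-$ to all other points.

*Every $0.1$-coreset contains $p^*$.* Suppose that one omits $p^*$ and has total weight $W$. At a unit vector orthogonal to $\theta$ all losses equal $1$, so $W\le1.1n$. At $x=L\theta$ the loss of $p^*$ is $L^{2z}\ge n$ and all other losses equal $1$, so $W\ge0.9(2n-1)$. These bounds are incompatible for $n\ge2$.

*The algorithm fails.* The reference run is independent of $p^*$. It therefore returns a set of size at most $n/2$ containing $p^*$ with probability at most $1/2$. On our random input, the algorithm thus succeeds with probability at most $0.5+0.1<2/3$.

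*The VC dimension.* For fixed weights, the sets that define $d'$ are nested when restricted to $P\setminus\{p^*\}$. Hence $d'\le2$.

*The hypothesis (2).* The set $\mathcal X_g$ is invariant under all orthogonal maps that preserve $\{\pm\theta\}$. So is its Löwner ellipsoid, which is unique. This ellipsoid is therefore $\{x:\|Mx\|_2\le1\}$ with $M=DV^T$, where the first column of $V$ is $\theta$ and $D=\mathrm{diag}(\lambda,\mu,\dots,\mu)$. By John's theorem [12], $\|Mx\|_2\le N(x)\le\sqrt d\,\|Mx\|_2$, which gives (1).

Each norm $y\mapsto g(p,M^{-1}y)$ depends only on $|y_1|$ and $\|(y_2,\dots,y_d)\|_2$. By convexity it is nondecreasing in both. Let the $v_j$ be any $d$ unit vectors with first coordinate $1/\sqrt2$. Then $g(p,M^{-1}y)\le\sqrt2\,g(p,M^{-1}v_j)$ for all unit $y$ and all $j$. Taking $z$th powers and averaging over $j$ gives (2) for every $c\ge2^{z/2}/d$. ∎

### C.2 Proof of Proposition 9

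Let $\sigma_p$ be the maximum of $g(p,x)^z$ over $\mathcal X_g$, attained at $x_p$, and let $\sigma=\sum_p\sigma_p$. Since $c_1N(x)^z\le F(x)$, (8) applies with $\kappa=\sigma_p$. It suffices to show that $\sigma\le2d^{\max\{1,z/2\}}$, and we may discard the points with $\sigma_p=0$.

Let $a_p$ be a subgradient of $g(p,\cdot)$ at $x_p$. By (5), $a_p^Tx_p=\sigma_p^{1/z}$ and $|a_p^Tx|\le\max\{g(p,x),g(p,-x)\}$. As $\pm x_q\in\mathcal X_g$, it follows that
$$|a_p^Tx_q|\le\sigma_p^{1/z}\qquad\text{and}\qquad\sum_p|a_p^Tx_q|^z\le2. \tag{9}$$

The matrix with entries $B_{pq}=\sigma_p^{1/2-1/z}\,(a_p^Tx_q)\,\sigma_q^{1/2}$ has rank at most $d$ and trace $\sigma$. The standard inequality $(\operatorname{tr}B)^2\le\operatorname{rank}(B)\,\|B\|_F^2$ gives
$$\sigma^2\le d\sum_q\sigma_q\sum_p\sigma_p^{1-2/z}(a_p^Tx_q)^2.$$

If $z\le2$, the first part of (9) bounds each term of the inner sum by $|a_p^Tx_q|^z$. The inner sum is then at most $2$, so $\sigma\le2d$.

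If $z>2$, Hölder's inequality and the second part of (9) bound the inner sum by $\sigma^{1-2/z}\,2^{2/z}$. Hence $\sigma\le2d^{z/2}$. ∎
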